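# Network Design under the Triangle Inequality: A Sublinear Error Ratio That Is Nearly Optimal under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal network problem asks for a set of arcs, within a construction budget, that minimizes the sum of the distances between all pairs of $n$ nodes. Wong proved that the error ratio $n^{1-\varepsilon}$ is NP-hard to achieve. He also proved that every feasible design has ratio at most $2n$ when the routing costs satisfy the triangle inequality. We improve both bounds. Under the triangle inequality, a deterministic polynomial-time heuristic has ratio $O(n(\log\log n)^4/\log n)$ and never exceeds the budget. Assuming the Satisfiability Hypothesis, no polynomial-time heuristic has ratio $n/(\log n)^{1+\varepsilon}$, even for this class of problems. More generally, ratio $n/k$ can be reached for this class in time $2^{O(k\log^4k)}$ times a polynomial, and the same hypothesis rules out the exponent $k^{1-\varepsilon}$.

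## 1. Introduction

This paper studies how accurately the optimal network problem can be solved in a given amount of time. Let $G$ be an undirected network with node set $D$, where $|D|=n$, and arc set $A$. Each arc $e$ has a routing cost $c_e$ and a construction cost $d_e$. A *design* is a set $E\subseteq A$, and $\operatorname{dist}_E(i,j)$ is the least routing cost of a path from $i$ to $j$ in $E$. The problem is

$$\text{Minimize}\quad RC(E)=\sum_{(i,j)\in D\times D}\operatorname{dist}_E(i,j)\qquad\text{subject to}\quad \sum_{e\in E}d_e\le B .$$

A design is *feasible* if it connects all nodes and meets the budget $B$.

The model comes from transportation planning [11], and it is NP-complete [8]. One therefore looks for heuristics with a guaranteed error ratio. For routing costs satisfying the triangle inequality, Wong [14] placed the best polynomial-time ratio between $n^{1-\varepsilon}$ and $2n$, unless P = NP. His upper bound holds for every feasible design. This leaves open whether any efficient method improves on that guarantee by more than a constant factor.

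We show that one does, and that under the Satisfiability Hypothesis the possible gain is $(\log n)^{1\pm o(1)}$. Section 2 reviews earlier work. Section 3 gives the lower and upper bounds. Section 4 constructs the heuristic behind the upper bound, and Section 5 discusses what remains open.

Throughout, every pair of nodes has unit required flow, as in the formula above. The data are nonnegative integers, a feasible design exists, and the optimal value is positive. The *triangle inequality* means that every arc is a least-routing-cost path between its ends in $G$. No relation between $c$ and $d$ is assumed. Logarithms are to base 2, $x^+=\max(x,0)$, and $L$ is the input length.

## 2. Previous Work on the Accuracy of Network Design Heuristics

For a heuristic $h$ that returns feasible designs, let $R_h(n)$ be the worst ratio of its value to the optimal value over problems with $n$ nodes. Wong [14] showed that this ratio grows linearly for two heuristics of Dionne and Florian [3], one of them derived from Scott [11].

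Wong's hardness proof enlarges the terminals of an $M$-node Steiner tree problem into stars, and his analysis gives a gap of order $n/M^3$. With larger stars it would reach $n/(\log n)^{3+\varepsilon}$ under the hypothesis used here. We keep his padding idea but obtain a gap of order $n/M$, which the correct exponent requires.

Much better guarantees are known for related problems. With unit construction costs there is a ratio of 2 [14]. The spanning tree of least routing cost, without a budget, has an approximation scheme [15]. Logarithmic guarantees are available for cost and diameter if the budget may be exceeded [9], and for the sum of construction and routing costs [7]. These results do not handle a strict budget with arbitrary construction costs. For that problem we know of no earlier $o(n)$ guarantee under the triangle inequality.

Our lower bound uses the Satisfiability Hypothesis (SH) of Stearns and Hunt [13], in the following equivalent form [10, Lemma 2.1].

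**SH:** For no $\delta>0$ can 3-SAT with $m$ clauses be decided deterministically in time $2^{O(m^{1-\delta})}$.

SH implies P ≠ NP. It is consistent with the recent algorithms that refute the Exponential Time Hypothesis; see [10].

Several tools below are borrowed. The reduction adapts the forbidden-pairs construction of Gabow, Maheshwari and Osterweil [6]. The heuristic uses the subset recursion of Dreyfus and Wagner [4], the heavy paths of Sleator and Tarjan [12], and hashing in the manner of color-coding [1]. Walks that avoid repetitions only within a window are studied in [5]. Lemma 7 is the path aggregation procedure of Chen, Hathcock, Hershkowitz and Ravi [2], adapted from nodes to sets of nodes.

We also use two estimates from Wong's analysis. Put $S(E,r)=\sum_v\operatorname{dist}_E(r,v)$. Averaging over $r$, and routing every pair through $r$, give

$$n\min_r S(E,r)\ \le\ RC(E)\ \le\ 2n\min_r S(E,r).\tag{1}$$

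In particular, some shortest path tree of an optimal design has error ratio at most 2.

## 3. Two Theorems on the Best Attainable Error Ratio

We begin with the lower bound. All heuristics are deterministic.

**Theorem 1:** Assume SH and fix $0<\varepsilon<1$.

(a) No polynomial-time heuristic has $R_h(n)\le n/(\log n)^{1+\varepsilon}$ for all large $n$.

(b) No heuristic, given an integer $k$ with $2\le k\le n/2$, attains ratio $n/k$ in time $2^{O(k^{1-\varepsilon})}L^{O(1)}$.

Both statements hold even if the triangle inequality is satisfied, all arc costs are 0 or 1, and $B$ is the construction cost of a minimum spanning tree.

**Proof:** Take a 3-SAT formula with $m$ clauses in which every variable occurs, and take any $n\ge 28m$. Between two nodes $a$ and $b$, join in series one gadget for each clause and one for each variable. A gadget consists of parallel branches, and consecutive gadgets share an end node.

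- A clause gadget has a two-arc branch for each literal occurrence $o$ in the clause. Its middle node is $u_o$.
- A variable gadget has one branch for each truth value. The interior of this branch contains one node $u'_o$ for each occurrence $o$ that the value makes false.

All these arcs have $c=0$ and $d=1$. For each $o$, join a new node $y_o$ to $u_o$ and $u'_o$ by arcs with $c=1$ and $d=0$.

There are now at most $13m+1$ nodes. Bring the total to $n$ by attaching pendant nodes to $a$ and $b$, as evenly as possible, by arcs with $c=d=0$. Each of the two resulting stars has at least $n/4$ nodes. The triangle inequality holds because the arcs of routing cost 1 are exactly the arcs at the nodes $y_o$.

Call the components formed by the arcs with $d=0$ *groups*, and let $B$ be the number of groups minus one. In any feasible design, the arcs with $d=1$ form a spanning tree on the groups.

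Suppose the formula is satisfiable. Build the $a$–$b$ path that follows a satisfying assignment and one true occurrence in each clause. It meets each group at most once. For each group $\{u_o,y_o,u'_o\}$ that it misses, join $u_o$ to an end of its clause gadget. Add all arcs with $d=0$. This design $E$ is feasible, and each occurrence contributes at most 3 to $S(E,a)$. By (1),

$$RC(E)\le 18mn .$$

Conversely, suppose a feasible design contains a simple $a$–$b$ path of routing cost zero. The path chooses one branch in every gadget. It cannot contain both $u_o$ and $u'_o$, since the portion between them would give a cycle on the groups. So it describes a satisfying assignment.

If the formula is unsatisfiable, every $a$–$b$ path in a feasible design therefore passes through some $y_o$ and has routing cost at least 2. Counting pairs from the two stars gives

$$RC(E)\ge 2\cdot(n/4)^2\cdot 2=n^2/4 .$$

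A heuristic with ratio at most $n/(73m)$ thus decides the formula. For (a), take $n=2^{\lceil(73m)^{1/(1+\varepsilon)}\rceil}$, which exceeds $28m$ for large $m$. For (b), take $k=73m$ and $n=2k$. In either case the running time contradicts SH. □

The next result shows that neither part of Theorem 1 can be substantially strengthened for this class of problems.

**Theorem 2:** Suppose the routing costs satisfy the triangle inequality. Given an integer $k$ with $2\le k\le n/2$, one can find a feasible design with error ratio at most $n/k$ in time $2^{O(k\log^4k)}L^{O(1)}$. In particular, a polynomial-time heuristic has

$$R_h(n)=O\!\left(\frac{n(\log\log n)^4}{\log n}\right).$$

**Proof:** We use Theorem 3 of the next section. For each power of two $K$ with $\max(16,\sqrt{\log n})\le K\le n$, it gives ratio at most $\alpha n\log^2K/K$ in time $2^{O(K\log^2K)}L^{O(1)}$, where $\alpha$ is an absolute constant.

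Let $K$ be the least power of two with $K\ge\max(16,\sqrt{\log n})$ and $\alpha\log^2K/K\le 1/k$. Then $K\log^2K=O(k\log^4k+\log n)$. If $K\le n$, apply Theorem 3. Otherwise there is time to examine all spanning trees, and by (1) the best feasible one has ratio at most $2\le n/k$.

For the last statement take $k=\Theta(\log n/(\log\log n)^4)$. □

## 4. A Heuristic for Routing Costs Satisfying the Triangle Inequality

Fix a power of two $K$ with $\max(16,\sqrt{\log n})\le K\le n$. Put $\Delta=n/K$, and let $N$ be the least power of two with $N\ge 3n$. In this section *length* means routing cost and *cost* means construction cost.

The heuristic cuts a minimum spanning forest into small pieces at a few terminals, and then joins the terminals to a root by short walks. A walk saves construction cost when it visits a cluster of the forest, but each saving is available only once. Remembering all savings already taken would be too slow, so we forbid only repetitions that are close together. A distant repetition is removed by a shortcut, whose length is charged to the portion of the walk that it skips.

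To *guess* an object is to try all possibilities. A guess for which some step cannot be carried out is abandoned. We analyze the correct guesses.

### 4.1 Choosing the terminals

Let $r$ minimize $S(\cdot,r)$ in an optimal design, and let $T$ be a shortest path tree of that design, directed away from $r$. Then $d(T)\le B$. Write $\operatorname{depth}(v)=\operatorname{dist}_T(r,v)$.

Guess $r$, and guess $S(T,r)$ within a factor of two. There are polynomially many choices. Rescale the lengths so that

$$n/2<\sum_v\operatorname{depth}(v)\le n .$$

By (1), the optimal value exceeds $n^2/2$. To obtain ratio $O(\Delta\log^2K)$ it is therefore enough to find a feasible design with

$$S(E,r)=O(n\Delta\log^2K).\tag{2}$$

Give node $v$ the *weight* $w(v)=1+\lfloor\operatorname{dist}_A(r,v)\rfloor$. Then

$$w(v)\le 1+\operatorname{depth}(v),\qquad w(D)\le 2n,\qquad c_{uv}\le w(u)+w(v).\tag{3}$$

The last inequality is our only use of the triangle inequality. It shows that the length of a simple path is at most twice the weight of its nodes.

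Call $v$ *deep* if $\operatorname{depth}(v)>\Delta$. Fewer than $K$ nodes are deep, and descendants of deep nodes are deep.

If $K>\sqrt n$, guess all deep nodes and their parent arcs, using $n^{O(K)}=2^{O(K\log K)}$ choices. Build these arcs, deduct their cost from $B$, and remove the deep nodes, leaving the numbers $n$ and $w(v)$ unchanged. We restore these nodes at the end. Whether or not $K>\sqrt n$, at most $\Delta$ deep nodes now remain.

A *minimum forest rooted at* a set $Z$ is a minimum cost spanning tree of the network in which $Z$ is identified to one node.

**Lemma 1:** With $2^{O(K\log K)}$ guesses we can find a set $Z$ of *terminals*, sets $Q\subseteq Z$ and $U\subseteq D\setminus Z$, a subnetwork $G'\supseteq T$, and a minimum forest $F$ of $G'$ rooted at $Z$, with the following properties. Here $Y=Q\cup U$.

(a) $r\in Z\setminus Q$ and $|Z|=O(K\log K)$.

(b) All nodes of $Q$ are deep, all deep nodes lie in $Y$, and $w(U)\le2\Delta$. If no node is deep, then $Y$ is empty.

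(c) Each component of $F-Z$ has weight at most $\Delta$. It either lies in $U$, or is disjoint from $U$ and has no $F$-neighbor in $Q$.

**Proof:** Break ties between costs by a fixed order. Start with $Q=\emptyset$, and let $M$ be the minimum cost spanning forest of $G-(Q\cup\{r\})$.

A weighted forest has a *splitter*: a node whose removal leaves components that can be gathered into two parts, each with at most two thirds of the weight. (Take a centroid and gather greedily.) Starting with the node set of $M$, recursively split every part of weight greater than $n/K^2$. The recursion has depth $O(\log K)$. At each depth at most $2K^2$ parts are split, and at most $2K$ parts weigh more than $\Delta$.

If some splitter is deep, guess one, add it to $Q$, and begin again with the new $M$. This happens fewer than $K$ times, with $K^{O(1)}$ choices each time.

Now no splitter is deep. Mark the deep nodes and their parents in $T$, fewer than $2K$ nodes in all. For each marked node in $M$, guess the smallest part containing it.

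Let $Z$ consist of $r$, $Q$, and the splitters of all split parts that weigh more than $\Delta$ or contain a marked node. Let $U$ be the union of the unsplit parts that contain a marked node. Every marked node lies in $Z\cup U$, and (a) and (b) follow. An arc of $M$ leaving a part ends at the splitter of a part containing it. Hence every component of $M-Z$ weighs at most $\Delta$, and $U$ is a union of such components.

Obtain $G'$ by deleting all arcs between $Q$ and $D\setminus(Z\cup U)$. The tree $T$ survives, because the $T$-neighbors of deep nodes are marked. An arc outside $M$ with neither end in $Z$ is the costliest arc of a cycle that survives in $G'$, so it is not in $F$. Thus $F-Z\subseteq M-Z$, which gives (c). □

From now on we work in $G'$. Let $\ell_e=0$ if $e$ meets $Q$, and otherwise let $\ell_e$ be $c_e$ rounded down to a multiple of $1/N$. A walk from $r$ is *confined* if it stays in $Y$ after any visit to $Q$. It is *admissible* if it is confined and has $\ell$-length at most $7\Delta$.

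Every path of $T$ from $r$ is admissible. Its nodes that are not deep form an initial part of length at most $\Delta$, ending at a node of weight at most $2\Delta$. The remaining nodes lie in $Y$. By (3), they add at most $2\Delta+2w(U)$ to the $\ell$-length.

### 4.2 Accounting for construction cost

For an integer $\tau\ge0$, call an arc *$\tau$-heavy* if its cost is at least $\tau$. A *$\tau$-cluster* is a component of $G'$ after the $\tau$-heavy arcs are deleted. The 0-clusters are single nodes. Any two clusters are nested or disjoint, so there are fewer than $2n$ distinct ones.

A cluster is *free* if it contains no terminal. By Kruskal's algorithm, a free $\tau$-cluster induces a subtree of $F-Z$ without $\tau$-heavy arcs. It therefore weighs at most $\Delta$, and it either lies in $U$ or avoids $Y$.

The *cells* are the maximal free clusters and the single terminals. They partition the nodes. For a nonterminal cell $X$, let $t(X)$ be the largest $\tau$ for which $X$ is a $\tau$-cluster. For a terminal cell put $t(X)=0$. Write $t(v)=t(X)$ for $v\in X$.

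A *level pair* of $X$ is a pair $(\tau,C)$ in which $1\le\tau\le t(X)$ and $C\subseteq X$ is a $\tau$-cluster. Sums over level pairs can be evaluated in polynomial time, since the clusters change at no more than $|A|$ values of $\tau$.

Let $F_X$ be the set of arcs joining nodes of $X$ to their parents in $F$. It is empty for a terminal cell. Otherwise it consists of a tree on $X$ and one arc leaving $X$. That arc costs exactly $t(X)$: every arc leaving $X$ costs at least this much, while $X$ reaches $Z$ by arcs of cost at most $t(X)$, in $G'$ and hence in $F$. So for $1\le\tau\le t(X)$, the set $F_X$ has one $\tau$-heavy arc for each $\tau$-cluster in $X$. Summing over $\tau$ gives

$$d(F_X)=\text{the number of level pairs of }X.\tag{4}$$

A *step* is a directed traversal of an arc. It *enters* the cell containing its head, even if its tail is in the same cell. For a collection $P$ of steps, let $\operatorname{in}_\tau(P,C)$ count the $\tau$-heavy steps with head in $C$. Define

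$$\kappa_X(P)=\sum_{e\in P\text{ entering }X}(d_e-t(X))^+\ +\sum_{(\tau,C)\text{ of }X}(\operatorname{in}_\tau(P,C)-1)^+ .$$

Deleting steps cannot increase $\kappa_X$.

**Lemma 2:** (a) $d(F)+\sum_X\kappa_X(T)=d(T)$.

(b) Suppose some step of $P$ enters $X$. At cost at most $d(F_X)+\kappa_X(P)$, we can build all steps of $P$ that enter $X$, together with a forest inside $X$ joining every node of $X$ to the head of such a step.

**Proof:** The steps entering $X$ have total cost

$$\sum_e(d_e-t(X))^++\sum_{(\tau,C)}\operatorname{in}_\tau(P,C).$$

For $P=T$ every term of the second sum is at least 1, because $r\notin C$. With (4) this gives (a).

For (b), run Kruskal's algorithm inside $X$ with the heads identified. The cost of the resulting forest is the number of level pairs $(\tau,C)$ for which $C$ contains no head. Each level pair therefore contributes at most $1+(\operatorname{in}_\tau(P,C)-1)^+$ to the steps and the forest together. Apply (4). □

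### 4.3 A relaxed problem

The *scale* of a free cluster $C$ is the power of two $s$ with $s\le w(C)<2s$. There are at most $2+\log n\le K^2+2$ scales.

A *region* is a free cluster that is maximal among those of its scale. Regions of the same scale are disjoint. Each free cluster lies in exactly one region of its own scale, which we call its region. The clusters of scale $s$ in a region of scale $s$ form a chain, since two disjoint ones would together weigh at least $2s$. The smallest of them is the *core* of the region. Number the regions with distinct integers from 1 to $2n$.

Call $1,\dots,N$ *slots*. The *blocks* are the intervals of slots obtained by repeated halving, including the whole interval. Put $\gamma=\lceil\log\log N\rceil$, so that $\gamma=O(\log K)$.

**Definition:** An *itinerary* consists of

- nodes $v_1,\dots,v_N$, with consecutive nodes equal or joined by a step;
- a prime $p$ among the first $K^7$ primes;
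- a set of *claims* $(i,R)$, where $R$ is a region containing $v_i$, each declared either *listed* or *exempt*.

A claim has the scale of its region. Its *label* consists of this scale and the number of the region modulo $p$. For a block $J$, let $\Lambda(J)$ be the set of labels of the listed claims with slot in $J$ and scale at least $|J|/K$. The following conditions are required.

(I1) Between two claims of the same region, the sequence leaves that region.

(I2) The scales of the exempt claims sum to at most $N/K$.

(I3) $|\Lambda(J)|\le12K$ for every block $J$.

(I4) If blocks $J',J''\subset J$ have equal size at least $|J|/2^\gamma$ and meet at the midpoint of the block $J$, then $\Lambda(J')\cap\Lambda(J'')=\emptyset$.

The *rebate* of a claim $(i,R)$ is the number of integers $\tau\in[1,t(v_i)]$ for which the $\tau$-cluster of $v_i$ has the scale of $R$. The *price* of the itinerary is $t(v_1)$, plus the cost of its steps, minus its rebates.

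We need a second expression for the price. A *run* of a level pair $(\tau,C)$ is a maximal interval of slots that has its nodes in $C$ and contains no $\tau$-heavy step. The run is *claimed* if it contains a claim of the region of $C$. By (I1) it contains at most one such claim, so the rebates sum to the number of claimed runs. Over all level pairs, $t(v_1)$ runs begin at slot 1, and $\min(d_e,t(v))$ runs begin at the head $v$ of a step $e$. Hence

$$\text{price}=\sum_{\text{steps }e}\bigl(d_e-t(\text{head of }e)\bigr)^++\text{the number of unclaimed runs}.\tag{5}$$

An itinerary may claim a region more than once. The next lemma limits the length needed to repair this.

**Lemma 3:** Let $I_1,I_2,\dots$ be disjoint intervals of slots in one itinerary. Suppose $I_j$ contains two claims of one region of scale $s_j$. Then $\sum_j s_j\le3N/K$.

**Proof:** By (I2), the intervals in which one of the two claims is exempt contribute at most $N/K$. For any other interval $I_j$, let $J$ be the smallest block containing both claims. Then $I_j$ contains both slots next to the midpoint of $J$, so different intervals have different blocks $J$.

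The intervals with $s_j<|J|/(K2^\gamma)$ contribute at most $N\log N/(K2^\gamma)\le N/K$.

For a remaining interval, put $\beta=\min(Ks_j,|J|/2)$. This is a power of two, and $\beta\ge|J|/2^\gamma$. By (I4), the two claims cannot both lie in the two blocks of size $\beta$ that meet at the midpoint of $J$. So $\beta=Ks_j$ and $|I_j|>Ks_j$. These intervals also contribute at most $N/K$. □

**Definition:** Put $\Gamma=1+\lfloor\log|Z|\rfloor$. A *plan* is a rooted tree of itineraries with at most $\Gamma$ generations. The root itinerary starts at $r$. Every other itinerary is attached to a slot of its parent and starts at the node of that slot. Each slot thus determines a walk from $r$. We require all these walks to be admissible, and every terminal to occur in some slot. The price of a plan is the sum of the prices of its itineraries.

**Lemma 4:** Some plan has price at most $B-d(F)$.

**Proof:** First consider any simple path $P$. We construct an itinerary that follows $P$ and has exactly one claimed run for every level pair whose cluster meets $P$.

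For each nonterminal $u$, take the smallest cluster that contains $u$ and meets $P$, and choose a node $\varphi(u)$ of $P$ in it. List the nodes of $P$ in order. Give each node $x$ one slot, and $w(u)$ further slots *reserved for* $u$ for every $u$ with $\varphi(u)=x$. This uses at most $3n$ slots. Fill the rest by repeating the last node.

Each region $R$ that meets $P$ makes one claim. Its slot is chosen uniformly, and independently of the other regions, among the slots reserved for nodes of its core. The node in that slot lies in every cluster that contains the core and meets $P$. This gives the required claimed runs, and (I1) holds trivially.

A core of scale $s$ has at least $s$ reserved slots, and cores of equal scale are disjoint. So any given slot receives a claim of scale $s$ with probability at most $1/s$.

Choose $p$ uniformly and independently. Declare a claim of scale $s$ at slot $i$ exempt if either of the following occurs.

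1. Some block $J\ni i$ with $|J|\le Ks$ contains at least $12K$ other claims of scale at least $|J|/K$.
2. Another claim with the same label lies fewer than $2Ks$ slots away.

All other claims are listed. Conditions (I3) and (I4) then hold.

Condition on the slot $i$. For a fixed block $J$, the count in event 1 is a sum of independent indicators. Its mean is at most $|J|\sum_{s'\ge|J|/K}1/s'\le2K$, where $s'$ runs over the scales. It reaches $12K$ with probability at most $(2K)^{12K}/(12K)!\le2^{-12K}$. At most $K^2+4$ blocks contain $i$.

In event 2, the expected number of other claims of scale $s$ in the stated range is at most $4K$. The difference of two region numbers has at most $K^2+1$ prime divisors. The claim is therefore exempt with probability at most

$$(K^2+4)2^{-12K}+\frac{4K(K^2+1)}{K^7}\le\frac5{K^4}.$$

The scales of all regions sum to at most $2n(K^2+2)$. So the expected sum of the exempt scales is less than $N/K$, and some outcome satisfies (I2).

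Now take the subtree of $T$ formed by the paths from $r$ to $Z$. Divide it into arc-disjoint directed paths as follows. A path always continues to the child with the most descendant leaves, and every other child arc starts a new path. Each change of path at least halves the number of descendant leaves, so there are at most $\Gamma$ generations. The itineraries constructed for these paths form a plan.

Fix a level pair $(\tau,C)$. In each itinerary, the number of unclaimed runs equals the number of runs after the first. Each run after the first begins with a $\tau$-heavy arc of $T$ whose head has a proper ancestor in $C$. These arcs are distinct, and they exclude the arc into a topmost node of $C$, which is also $\tau$-heavy. The whole plan therefore has at most $\operatorname{in}_\tau(T,C)-1$ unclaimed runs of this pair.

By (5), the price is at most $\sum_X\kappa_X(T)$. Lemma 2(a) completes the proof. □

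The random choices only establish existence. The search for a plan is deterministic.

**Lemma 5:** A plan of minimum price can be found in time $2^{O(K\log^2K)}L^{O(1)}$.

**Proof:** The *state* of a slot records

- its node;
- the $\ell$-length of its walk from $r$, and whether that walk has met $Q$;
- the claims made at the slot, with their types;
- for each scale, whether the region of that scale containing the node has been claimed during the itinerary's present stay in it.

There are at most $2+\log n$ scales, so there are polynomially many states. Admissibility and (I1) can be checked by looking at the first state and at pairs of consecutive states.

Work from the last generation to the first. For each state and each $Z'\subseteq Z$, we compute the least total price of a family of itineraries of the current generation, with their descendants, that is attached to a slot in that state and visits $Z'$. Prices are nonnegative by (5). The values for families therefore follow from those for single itineraries by recursively dividing $Z'$ into two sets, with $3^{|Z|}$ divisions per state.

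To optimize a single itinerary, fix $p$ and process the blocks in order of increasing size. The *record* of a block $J$ consists of

- the states of its first and last slots;
- the sum of its exempt scales;
- the set of terminals assigned to its slots or to families attached to them;
- the sets $\Lambda(J')$ for all blocks $J'\subseteq J$ that share an end with $J$ and have size at least $|J|/2^\gamma$.

For each record we keep the least value of step costs, minus rebates, plus prices of attached families. For a single slot this comes from the table of the next generation.

For a larger block, try all pairs of records of its halves. They determine the step across the midpoint and the new record. In particular, $\Lambda(J)$ is the union of the two sets for the halves, with labels of scale below $|J|/K$ removed. The two records also contain everything needed to check (I2), and (I3) and (I4) for $J$. At the full block we add $t(v_1)$.

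A record contains at most $2\gamma+1$ sets, each of at most $12K$ labels, and there are $K^{O(1)}$ labels. The number of records is thus $n^{O(1)}2^{|Z|}K^{O(K\gamma)}=n^{O(1)}2^{O(K\log^2K)}$. □

### 4.4 Turning a plan into a design

Fix a plan of minimum price. Let $u(\tau,C)$ be the number of unclaimed runs of $(\tau,C)$ over all its itineraries, and put

$$\pi_X=\sum_{\text{steps }e\text{ of the plan entering }X}(d_e-t(X))^++\sum_{(\tau,C)\text{ of }X}u(\tau,C).$$

By (5) and Lemma 4,

$$\pi_X\ge0,\qquad d(F)+\sum_X\pi_X\le B.\tag{6}$$

**Lemma 6:** For each terminal $z$ we can find, in polynomial time, a confined walk $P_z$ from $r$ to $z$ such that $\kappa_X(P_z)\le\pi_X$ for every cell $X$. The longest initial part of $P_z$ that avoids $Q$ has length $O(\Delta\log K)$.

**Proof:** List the slots leading from the start of the plan to an occurrence of $z$. The list consists of initial portions of at most $\Gamma$ itineraries. Call the first and last slots of each portion *joints*.

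Examine the regions in order of nonincreasing scale, skipping any that lies in a region already straightened. If some surviving slot has its node in the current region $R$, let $I$ be the interval of the original list from the first such slot to the last. If $I$ contains a joint or two claims of $R$, *straighten* $R$: replace everything between the ends of $I$ by the path of $F$ inside $R$ that joins them. Let $P_z$ be the final walk.

Regions straightened before $R$ are disjoint from $R$. The ends of $I$ therefore lie outside all earlier replaced intervals, and each of those intervals is either inside $I$ or disjoint from it. So an inserted path survives whole or disappears whole, and the surviving ones correspond to disjoint intervals.

*Length.* At most $2\Gamma$ of these intervals contain joints, and each gives a path of length at most $2\Delta$. Every other interval lies in one itinerary and contains two claims of a region $R$, say of scale $s$. Its path has length at most $2w(R)<4s$. By Lemma 3, these paths have total length at most $12\Gamma N/K$.

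The original steps that avoid $Q$ have total length at most $7\Delta+\Gamma$, allowing for rounding. All three bounds are $O(\Delta\log K)$.

*Confinement.* Inserted paths avoid $Q$. An inserted path that follows a visit to $Q$ starts in $U$, so its whole region lies in $U$.

*Cost.* An inserted step in a cell $X$ costs less than $t(X)$. So the first sum in $\kappa_X(P_z)$ is at most the first sum in $\pi_X$. It remains to show, for every level pair, that

$$\operatorname{in}_\tau(P_z,C)\le u(\tau,C)+1.\tag{7}$$

Suppose first that $C$ lies in a straightened region. Then $P_z$ meets that region in at most one path of $F$. This path meets the subtree on $C$ in at most one subpath, which has no $\tau$-heavy arc. The left side of (7) is at most 1.

Suppose next that $C$ lies in no straightened region. Any straightened region that meets $C$ is then contained in $C$, and its inserted steps are not $\tau$-heavy. So all steps counted in (7) are original. We may assume there is at least one.

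The region $R$ of $C$ was examined and not straightened. Its interval $I$ therefore contained no joint and at most one claim of $R$. Each counted step begins a different run of $(\tau,C)$.

When $R$ was examined, all replaced intervals had their ends at nodes outside $R$, so none of them could begin within such a run. The slots of the run therefore survived at that time, as far as the list follows the run, and they lie in $I$. Since $I$ has no joint, the list follows the run to its end. Thus all these runs lie entirely in $I$, and at most one of them is claimed. This proves (7). □

Each walk $P_z$ respects the allowance $\pi_X$ of every cell, but their union need not. We therefore let only one walk build in each cell. The following adaptation of [2] does this with few changes from one walk to another.

**Lemma 7:** Given $m$ walks from $r$, we can choose in polynomial time a final segment of each, possibly without steps, and give it a *rank* between 1 and $1+\log_{3/2}m$, so that

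(i) segments of equal rank enter disjoint sets of cells;

(ii) each segment starts at $r$ or in a cell entered by a segment of smaller rank.

**Proof:** Initially each segment is the last node of its walk, and all segments are active. In each round, extend active segments backward, one step at a time, for as long as they can be kept entering pairwise disjoint sets of cells.

When no extension is possible, each active segment that does not start at $r$ starts in a cell entered by another active segment. Let it point to that segment. The resulting graph has outdegree at most one and no loops, so it can be properly colored with three colors. Retire a largest color class.

At most two thirds of the active segments remain after each round. Rank the segments by round of retirement, with the last round first. Property (i) holds by construction. When a segment retires, any segment to which it points stays active and can only grow. This gives (ii). □

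The complete heuristic is as follows.

**(H$_K$)** For every choice of the guesses in Section 4.1, do the following.

1) Find a plan of minimum price, and obtain the walks $P_z$ from Lemma 6.

2) Divide each $P_z$ into its longest initial part $P'_z$ avoiding $Q$ and the remainder $P''_z$. Apply Lemma 7 to the walks $P'_z$, and call the resulting segments *primary*. Add the walks $P''_z$ for $z\in Q$ as further segments, with distinct ranks above all primary ranks.

3) If some segment enters a cell $X$, let the one of smallest rank *own* $X$. Build in $X$ as in Lemma 2(b), using the steps of the owner. If no segment enters $X$, build $F_X$.

4) Restore any nodes removed in Section 4.1, with their guessed parent arcs.

Return the feasible design of least routing cost found.

**Theorem 3:** Suppose the routing costs satisfy the triangle inequality, and let $K$ be a power of two with $\max(16,\sqrt{\log n})\le K\le n$. Then H$_K$ returns a feasible design in time $2^{O(K\log^2K)}L^{O(1)}$, and

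$$R_{H_K}(n)=O\!\left(\frac{n\log^2K}{K}\right).$$

**Proof:** The time bound follows from Lemmas 1 and 5. Consider the correct guesses. Every segment is part of some $P_z$. By Lemmas 2(b) and 6, each cell $X$ costs at most $d(F_X)+\pi_X$. By (6), the budget is met.

By Lemma 7, the end of each $P'_z$ is $r$ or lies in a cell entered by a primary segment. So (i) and (ii) hold for all the segments together. If $z\notin Q$, then $z\notin Y$, and confinement gives $P'_z=P_z$. It follows that every terminal other than $r$ lies in an owned cell. Confinement also shows that segments which are not primary enter only cells contained in $Y$.

Take a node in an owned cell. The forest built there joins it, by a path of length at most $2\Delta$, to the head of a step of the owner. Follow the owner backward until reaching $r$ or a cell whose owner has smaller rank. Property (ii) ensures that this happens. Every step traversed enters a cell owned by this segment, so it has been built.

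Repeating this argument connects the node to $r$. If the first owner is primary, we use $O(\log K)$ primary segments, each of length $O(\Delta\log K)$. The node is then within distance $O(\Delta\log^2K)$ of $r$.

From any other node $v$, follow $F$ toward $Z$ until reaching $r$ or an owned cell. These arcs have been built, so the design is connected. If $v\notin Y$, this path avoids $Y$ by Lemma 1(c). Its length is $O(\Delta)$ by (3), because a terminal outside $Q$ is not deep. It ends at $r$ or in a cell with a primary owner. Hence every node outside $Y$ is within distance $O(\Delta\log^2K)$ of $r$.

There are at most $|Q|+w(U)\le3\Delta$ nodes in $Y$. By (3), each is within distance $4n$ of $r$. Together they add at most $12n\Delta$ to $S(E,r)$.

Finally, if nodes were removed in Section 4.1, then $Y$ is empty. Each restored node is within its own depth of a node that was not removed, and these depths sum to at most $n$. So (2) holds in all cases, and (1) gives the stated ratio. □

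## 5. Conclusions

For unit required flows and routing costs satisfying the triangle inequality, a polynomial-time heuristic can guarantee a sublinear error ratio without exceeding the budget. If SH holds, the best such ratio is $n/(\log n)^{1\pm o(1)}$. Under the same hypothesis, gaining a factor $k$ over the linear bound takes time exponential in $k^{1\pm o(1)}$.

Theorem 1 assumes more than Wong's hardness theorem does, and Theorem 2 explains why. A polynomial-time reduction proving NP-hardness of a ratio $n^{1-o(1)}$ for this class would solve every NP problem in time $2^{O(L^\delta)}$ for every $\delta>0$.

Two questions remain. The first is whether the factor $(\log\log n)^4$ can be removed. The second concerns routing costs that violate the triangle inequality. Theorem 1 applies to that larger class, but our heuristic depends on (3), and we have not proved a sublinear ratio there.
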